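# Sharp Conditions for Three-Step Iterations for Multivalued Quasi Variational Inclusions

Claude

*Autonomous unpublished manuscript*

We study Noor's three-step iteration for multivalued quasi variational inclusions in Hilbert space. The data are assumed Lipschitz continuous and strongly monotone, with a resolvent that is Lipschitz in the state. Let $a_n,b_n,c_n\in[0,1]$ be the outer, middle, and inner relaxation parameters, with $\sum a_n=\infty$. We prove that, for suitable step sizes, convergence to a solution is guaranteed for all such problems and all admissible selections if and only if $b_n\to0$ and both $\{b_n\}$ and $\{b_nc_n\}$ have bounded variation. In particular, the published convergence theorem fails for constant positive parameters. Linking the three selections restores convergence whenever $c_n\le b_n\le a_n$, with a linear rate if $\inf a_n>0$. Suitable step sizes exist under one explicit inequality among the constants of the problem. For every set of constants that violates it, some problem in the plane has no solution.

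*Key Words:* quasi variational inclusions; three-step iterations; multivalued contractions; resolvent operator; bounded variation; sharp constants.

## 1. INTRODUCTION

The multivalued quasi variational inclusion combines two difficulties: its maximal monotone part depends on the unknown, and its remaining part is set-valued. Noor [9] proposed a three-step iteration for this problem. Theorem 3.1 of [9] asserts solvability and strong convergence under a smallness condition on the constants, for arbitrary relaxation parameters with $\sum a_n=\infty$. This raises two questions: which constants are really allowed, and which relaxation parameters?

The first question has been answered for classical quasi variational inequalities. Suppose that the operator is $\alpha$-strongly monotone and $L$-Lipschitz, and that the projection is $\nu$-Lipschitz in the state. Noor and Oettli [10] required $\nu<1-\sqrt{1-\alpha^2/L^2}$. Nesterov and Scrimali [8] relaxed this to $\nu<\alpha/L$. Wachsmuth [17] showed that the latter bound is sharp, and found a larger one for gradient operators and moving sets. Splitting methods for state-dependent problems were developed by Adly and Le [1] and, recently, by Jardim, Sagastizábal, and Solodov [5]. On the multivalued side, Liu and Li [6] observed that the monotonicity and continuity hypotheses used in papers such as [9] force the monotone term to be single-valued. Donchev's relaxed one-sided condition [4] avoids this; see [3, 12] for the corresponding inclusions.

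The second question concerns the selections. For Ishikawa iterations of multivalued nonexpansive maps, Sastry and Babu [14] and Panyanak [11] select points nearest to a known fixed point. Song and Wang [16] interlace the selections, but assume that the map is single-valued at its fixed points. Neither device is available in [9], where three separate sequences of selections are chosen in the manner of Nadler [7]. To our knowledge, the parameters for which that scheme converges have not been determined.

In this paper we answer both questions, under hypotheses that contain those of [9] and allow a truly multivalued monotone term.

- Theorem 3.1 characterizes the relaxation parameters for which Noor's selection rule always leads to a solution. A single problem in $\mathbb R^3$, satisfying every hypothesis of [9, Theorem 3.1], defeats all other parameters. So that theorem needs a correction as well as an extension.
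- Theorem 3.2 shows that linked selections give convergence for all ordered parameters $c_n\le b_n\le a_n$ with $\sum a_n=\infty$, with an explicit error bound. The operators need not be single-valued at solutions.
- Theorem 3.3 shows that condition (2.5) below is necessary and sufficient for the solvability of all problems with given constants. For classical quasi variational inequalities it reduces to the bound of [8].

The two convergence theorems hold on the whole region (2.5), provided that two step sizes are chosen as in Lemma 3.4. They also cover the step sizes used in [9], under a weaker condition than the one imposed there.

## 2. PRELIMINARIES

Let $H$ be a real Hilbert space. Let $C(H)$ be the family of its nonempty compact subsets, with the Hausdorff metric $M$. We are given $T,V:H\to C(H)$, $g:H\to H$, $N:H\times H\to H$, and $A:H\times H\to2^H$, where $A(\cdot,u)$ is maximal monotone for each $u$. The problem is to find $u\in H$, $w\in T(u)$, $y\in V(u)$ such that

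$$0\in N(w,y)+A(g(u),u).\tag{2.1}$$

*Special Cases*

(I) If $g=I$, $T$ is single-valued, $N(w,y)=w$, and $A(\cdot,u)$ is the normal cone of a closed convex set $K(u)$, then (2.1) is the classical quasi variational inequality.

(II) If $g=T=I$, $A=0$, and $N(w,y)=w-y$, then (2.1) is the fixed point problem $u\in V(u)$.

DEFINITION 2.1. For $s>0$, the resolvent of $A(\cdot,u)$ is $J^s_u=(I+sA(\cdot,u))^{-1}$. It is single-valued, everywhere defined, and nonexpansive [2].

DEFINITION 2.2. The pair $(N,T)$ is *one-sided strongly monotone* with constant $\alpha>0$ if, for all $u,u',y\in H$ and $w\in T(u)$, there is $w'\in T(u')$ with

$$\langle N(w',y)-N(w,y),u'-u\rangle\ge\alpha\|u'-u\|^2.\tag{2.2}$$

*Assumption* 2.1. There are $\nu\ge0$ and $\rho>0$ such that

$$\|J^\rho_uz-J^\rho_{u'}z\|\le\nu\|u-u'\|\qquad\text{for all }u,u',z\in H.\tag{2.3}$$

We also allow $\rho=\infty$, with $\rho^{-1}=0$. This means that (2.3) holds with the same $\nu$ for every finite $\rho$. In case (I) the resolvent does not depend on $\rho$, so we may take $\rho=\infty$ whenever (2.3) holds.

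*Assumption* 2.2.

(i) $g$ is $\sigma$-strongly monotone and $\delta$-Lipschitz, where $0<\sigma\le\delta$.

(ii) $N$ is $\beta$-Lipschitz in its first argument and $\lambda$-Lipschitz in its second. With respect to $M$, the map $T$ is $\mu$-Lipschitz and $V$ is $\zeta$-Lipschitz. We put $L=\beta\mu$ and $\ell=\lambda\zeta$.

(iii) $(N,T)$ is one-sided strongly monotone with constant $\alpha\in(0,L]$. In addition, either (a) the point $w'$ in (2.2) can always be chosen with $\|w'-w\|\le\mu\|u'-u\|$, or (b) all the sets $N(T(u),y)$ are convex.

*Remark* 2.1. In [9], inequality (2.2) is required for every $w'\in T(u')$, which implies alternative (a). The converse is false: take $N(w,y)=w-y$ and $T(u)=u+C$, where $C$ is a compact set with more than one point.

We use the notation $(m_1,L_1)=(\sigma,\delta)$, $(m_2,L_2)=(\alpha,L)$, and

$$r_i(t)=\sqrt{1-2tm_i+t^2L_i^2},\qquad\gamma_i=\arccos\frac{m_i}{L_i},\qquad\chi=\frac\pi2-\gamma_1-\gamma_2.\tag{2.4}$$

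Our condition on the constants is

$$\chi>0\quad\text{and}\quad\nu^2<\delta^2\sin^2\phi+\rho^2\big[L\sin(\chi-\phi)-\ell\big]_+^2\quad\text{for all }\phi\in[0,\chi].\tag{2.5}$$

Here $[x]_+=\max\{x,0\}$ and $\infty\cdot0=0$. Closed forms in two important cases are given in Remark 3.2.

## 3. MAIN RESULTS

Assumptions 2.1 and 2.2 are in force in this section. Fix step sizes $t_1,t_2>0$ and put $s=t_2/t_1$. A *selection at* $u$ is a triple $p=(u,w,y)$ with $w\in T(u)$ and $y\in V(u)$. We define

$$f(p)=u-t_1\Big\{g(u)-J^s_u\big[g(u)-sN(w,y)\big]\Big\}.\tag{3.1}$$

The map used in [9] corresponds to $(t_1,t_2)=(1,\rho)$.

LEMMA 3.1 [9]. *A selection $p$ at $u$ solves* (2.1) *if and only if $f(p)=u$.*

*Proof.* By Definition 2.1, $g(u)=J^s_u[g(u)-sN(w,y)]$ is equivalent to $-N(w,y)\in A(g(u),u)$. ∎

We say that a selection $p'=(u',w',y')$ *follows* $p=(u,w,y)$ if

$$\|y'-y\|\le M(V(u'),V(u))\tag{3.2}$$

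and

$$\big\|u'-u-t_2\big(N(w',y)-N(w,y)\big)\big\|\le r_2(t_2)\|u'-u\|.\tag{3.3}$$

The selection rule of [9] consists of (3.2) and $\|w'-w\|\le M(T(u'),T(u))$. Under the hypotheses of [9], the latter inequality implies (3.3), as one sees by expanding the square.

LEMMA 3.2. *For every selection $p$ and every $u'\in H$, some selection at $u'$ follows $p$.*

*Proof.* A point $y'\in V(u')$ nearest to $y$ satisfies (3.2). In case (a) of Assumption 2.2(iii), the point $w'$ given there satisfies (3.3), again by expanding the square.

In case (b), fix a unit vector $k$ and put $h(x)=\max_{\omega\in T(x)}\langle N(\omega,y),k\rangle$. The function $h$ is $L$-Lipschitz. By (2.2), $h(x+\varepsilon k)\ge h(x)+\alpha\varepsilon$ for $\varepsilon\ge0$.

Restrict $h$ to the span of $u,u',k$. By Rademacher's theorem it has a gradient almost everywhere, and this gradient satisfies $\|\nabla h\|\le L$ and $\langle\nabla h,k\rangle\ge\alpha$. Hence $\|k-t_2\nabla h\|\le r_2(t_2)$, so $\langle\cdot,k\rangle-t_2h$ is $r_2(t_2)$-Lipschitz on that span. Therefore

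$$\langle u'-u+t_2N(w,y),k\rangle\le\langle u'-u,k\rangle+t_2h(u)\le t_2h(u')+r_2(t_2)\|u'-u\|.$$

Since $k$ is arbitrary, the separation theorem shows that $u'-u+t_2N(w,y)$ lies within $r_2(t_2)\|u'-u\|$ of the compact convex set $t_2N(T(u'),y)$. This gives (3.3). ∎

Thus a following selection can be found by solving two nearest point problems. Both algorithms below start from any $u_0\in H$ and use the updates

$$\begin{aligned}x_n&=(1-c_n)u_n+c_nf(p_n),\\v_n&=(1-b_n)u_n+b_nf(\bar p_n),\\u_{n+1}&=(1-a_n)u_n+a_nf(\hat p_n).\end{aligned}\tag{3.4}$$

Here $a_n,b_n,c_n\in[0,1]$, and $p_n,\bar p_n,\hat p_n$ are selections at $u_n,x_n,v_n$, respectively.

ALGORITHM 3.1 (separate selections). Use (3.4) with arbitrary $p_0,\bar p_0,\hat p_0$. Let $p_{n+1}$ follow $p_n$, let $\bar p_{n+1}$ follow $\bar p_n$, and let $\hat p_{n+1}$ follow $\hat p_n$.

Under the hypotheses of [9], every run of [9, Algorithm 3.1] is a run of this algorithm with $(t_1,t_2)=(1,\rho)$.

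ALGORITHM 3.2 (linked selections). Use (3.4) with arbitrary $p_0$. Let each term of the sequence $p_0,\bar p_0,\hat p_0,p_1,\bar p_1,\hat p_1,\dots$ follow the preceding one.

This order of selection is the three-step analogue of the one in [16].

For $\xi\in[0,1]$, put

$$\ell_1(\xi)=\nu\sqrt\xi,\qquad\ell_2(\xi)=\ell+\rho^{-1}\nu\sqrt{1-\xi},$$

and define

$$\Psi(t_1,t_2,\xi)=\sum_{i=1}^2\big(r_i(t_i)+t_i\ell_i(\xi)\big)^2,\qquad\Theta(t_1,t_2)=\max_{0\le\xi\le1}\Psi(t_1,t_2,\xi)^{1/2}.\tag{3.5}$$

The next estimate starts from the familiar description of a firmly nonexpansive map by a ball [2, 13]. It then splits the motion of the resolvent into two orthogonal parts.

LEMMA 3.3. *The map $f$ is continuous. If $p'=(u',w',y')$ follows $p=(u,w,y)$, then*

$$\|f(p')-f(p)\|\le\Theta(t_1,t_2)\|u'-u\|.\tag{3.6}$$

*Proof.* We may assume $\rho<\infty$. The case $\rho=\infty$ follows by letting $\rho\to\infty$ in (3.6). Write $\Delta$ for a primed quantity minus the corresponding unprimed one.

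Let $z,z'\in H$, $x=J^s_uz$, and $x'=J^s_{u'}z'$. Then $a=(z-x)/s$ belongs to $A(x,u)$, and $a'=(z'-x')/s$ belongs to $A(x',u')$. Since $x=J^\rho_u(x+\rho a)$, Assumption 2.1 gives

$$J^\rho_{u'}(x+\rho a)=x+d,\qquad\|d\|\le\nu\|\Delta u\|.$$

Hence $a-d/\rho\in A(x+d,u')$. The monotonicity of $A(\cdot,u')$ yields

$$\big\langle\Delta x-d,\ \Delta z-\Delta x+(s/\rho)d\big\rangle\ge0.\tag{3.7}$$

If $z=z'$, then (3.7) places $\Delta x$ in the ball with diameter $[d,(s/\rho)d]$. So $J^s_uz$ is Lipschitz in $u$, uniformly in $z$, and it is nonexpansive in $z$. It follows that $f$ is continuous.

Now take $z=g(u)-sN(w,y)$ and $z'=g(u')-sN(w',y')$. Put

$$P=\Delta u-t_1\Delta g,\qquad Q=\Delta u-t_2\Delta N.$$

Assumption 2.2, (3.2), and (3.3) give

$$\|P\|\le r_1(t_1)\|\Delta u\|,\qquad\|Q\|\le\big(r_2(t_2)+t_2\ell\big)\|\Delta u\|.$$

Moreover, $t_1\Delta x=\Delta f-P$ and $t_1\Delta z=Q-P$. Multiplying (3.7) by $t_1^2$, we obtain

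$$\langle\Delta f-\tilde P,\Delta f-\tilde Q\rangle\le0,\qquad\tilde P=P+t_1d,\quad\tilde Q=Q+(t_2/\rho)d.$$

Thus $\Delta f$ lies in the ball with diameter $[\tilde P,\tilde Q]$.

The norm attains its maximum over this ball at a boundary point $Z$, and there $\langle Z-\tilde P,Z-\tilde Q\rangle=0$. Let $\Pi$ be the orthogonal projection onto the span of $Z-\tilde Q$. Then $\Pi Z=\Pi\tilde P$ and $(I-\Pi)Z=(I-\Pi)\tilde Q$. Consequently,

$$\|\Delta f\|^2\le\|Z\|^2\le\big(\|P\|+t_1\|\Pi d\|\big)^2+\big(\|Q\|+(t_2/\rho)\|(I-\Pi)d\|\big)^2.$$

Choose $\xi\in[0,1]$ with $\|\Pi d\|^2=\xi\|d\|^2$. The right side is then at most $\Psi(t_1,t_2,\xi)\|\Delta u\|^2$. ∎

We now minimize $\Theta$. Put

$$\phi_i(\xi)=\arcsin\frac{\min\{\ell_i(\xi),m_i\}}{L_i},\qquad\omega_i(\xi)=\gamma_i+\phi_i(\xi)\in[0,\pi/2],$$

$$q=\max_{0\le\xi\le1}\big(\sin^2\omega_1(\xi)+\sin^2\omega_2(\xi)\big)^{1/2}.\tag{3.8}$$

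LEMMA 3.4. *We have $\Theta\ge q$ for all step sizes, and $q<1$ if and only if* (2.5) *holds. In that case, let $\xi^*$ be a maximizer in* (3.8). *Then the step sizes*

$$t_i=\frac{\cos\omega_i(\xi^*)}{\sqrt{L_i^2-\ell_i(\xi^*)^2}},\qquad i=1,2,\tag{3.9}$$

*are positive and give $\Theta(t_1,t_2)=q$.*

*Proof.* Fix $\xi$ and $j\in\{1,2\}$. We claim that

$$\min_{t\ge0}\big(r_j(t)+t\ell_j\big)=\sin\omega_j,\tag{3.10}$$

and that the minimum is attained in $[0,1/L_j]$.

If $\ell_j\ge m_j$, then $\omega_j=\pi/2$. Since $r_j(t)\ge1-tm_j$, the minimum equals $1$ and is attained at $t=0$.

If $\ell_j<m_j$, then $\ell_j=L_j\sin\phi_j$ and

$$r_j(t)=\big|e^{\mathrm i\omega_j}-tL_je^{\mathrm i\phi_j}\big|\ge\sin\omega_j-t\ell_j.$$

Equality requires the real part of this complex number to vanish, that is, $t=\cos\omega_j/(L_j\cos\phi_j)\in(0,1/L_j]$. At this $t$ the imaginary part is $\sin\gamma_j/\cos\phi_j\ge0$, so equality does hold. This proves (3.10), with a unique minimizer when $\ell_j<m_j$. In particular, $\Theta\ge q$.

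The function $\Psi$ is continuous, and it is convex in $(t_1,t_2)$. It is concave in $\xi$, because $(B+C\sqrt\xi)^2$ is concave whenever $B,C\ge0$. For a continuous convex–concave function on a product of compact convex sets, the minimum and maximum may be interchanged [15]. Hence some $(t_1,t_2)\in[0,1/L_1]\times[0,1/L_2]$ satisfies $\Theta(t_1,t_2)=q$. This pair minimizes $\Psi(\cdot,\cdot,\xi^*)$. If $q<1$, then $\ell_j(\xi^*)<m_j$ for both $j$, and uniqueness of the minimizer gives (3.9).

Finally, $q\ge1$ if and only if $\omega_1+\omega_2\ge\pi/2$ for some $\xi$, that is, $\phi_1+\phi_2\ge\chi$. This always holds if $\chi\le0$. Let $\chi>0$. Then $\phi_1+\phi_2\ge\chi$ means that some $\phi\in[0,\chi]$ satisfies $\phi\le\phi_1$ and $\chi-\phi\le\phi_2$. Since $L_j\sin\chi\le m_j$ for both $j$, these two inequalities are equivalent to

$$\delta\sin\phi\le\nu\sqrt\xi,\qquad L\sin(\chi-\phi)\le\ell+\rho^{-1}\nu\sqrt{1-\xi}.$$

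For a given $\phi$, such a $\xi$ exists exactly when the strict inequality for $\nu^2$ in (2.5) fails at $\phi$. ∎

We say that selections $(u_n,w_n,y_n)$ *converge to a solution* if $u_n\to u$ and $y_n\to y$ strongly, $\{w_n\}$ is relatively compact, and $(u,w,y)$ solves (2.1) for every cluster point $w$ of $\{w_n\}$.

LEMMA 3.5. *Let each selection $p_n=(u_n,w_n,y_n)$ follow the preceding one, and let $\sum\|u_{n+1}-u_n\|<\infty$. Then $f(p_n)$ converges. If its limit equals $\lim u_n$, then the $p_n$ converge to a solution. If also $\|w_{n+1}-w_n\|\le M(T(u_{n+1}),T(u_n))$ for all $n$, as in* [9], *then $\{w_n\}$ itself converges.*

*Proof.* By (3.2) and (3.6), the sequences $\{u_n\}$, $\{y_n\}$, and $\{f(p_n)\}$ are Cauchy. Under the last hypothesis, so is $\{w_n\}$. Let $u=\lim u_n$ and $y=\lim y_n$.

The distances from $w_n$ to $T(u)$ and from $y_n$ to $V(u)$ tend to zero, and both sets are compact. Hence $y\in V(u)$, and $\{w_n\}$ is relatively compact with all its cluster points in $T(u)$. For each cluster point $w$, continuity gives $f(u,w,y)=\lim f(p_n)$. Now apply Lemma 3.1. ∎

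The following problem will test all parameter sequences at once.

EXAMPLE 3.1. Let $H=\mathbb R^3$, with coordinates denoted by superscripts. Take $g=T=I$, $A=0$, and $N(w,y)=w-y$. Fix $\zeta\in(0,1)$, put $\kappa=\zeta/\sqrt2$, and let

$$V(u)=(\kappa u^1,0,\kappa u^1)+[-1,1]\times[-1,1]\times\{0\}.$$

The values of $V$ are translates of one square, so $M(V(u),V(\tilde u))=\zeta|u^1-\tilde u^1|$. Every solution satisfies $u^3=\kappa u^1$.

Here $\alpha=\beta=\mu=\lambda=\sigma=\delta=1$, and (2.3) holds with $\nu=0$. For $t_1=t_2=1$ we have $f(u,w,y)=y$ and $\Theta=\zeta$.

The hypotheses (3.17)–(3.20) of [9, Theorem 3.1] hold with $\rho=1$ and any $\nu\in(0,1-\zeta)$. Indeed, the radicand in its condition (3.17) equals $(1-\nu-\zeta)^2$, and that condition reads $\zeta(1-\nu-\zeta)<1-\nu-\zeta$. For these data, Algorithms 3.1 and 3.4 of [9] both reduce to Algorithm 3.1 above.

We can now state the main result.

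THEOREM 3.1. *Let $a_n,b_n,c_n\in[0,1]$ with $\sum a_n=\infty$. The following statements are equivalent.*

(a) *The parameters satisfy*

$$b_n\to0,\qquad\sum_n|b_{n+1}-b_n|<\infty,\qquad\sum_n|b_{n+1}c_{n+1}-b_nc_n|<\infty.\tag{3.11}$$

(b) *For all data satisfying Assumptions* 2.1 *and* 2.2, *all step sizes with $\Theta(t_1,t_2)<1$, and every run of Algorithm* 3.1, *the sequence $\{u_n\}$ converges strongly and the selections $\hat p_n$ converge to a solution $(u,w,y)$ with $u=\lim u_n$.*

(c) *For the problem of Example* 3.1, *with $t_1=t_2=1$ and $u_0=0$, every run of Algorithm* 3.1 *has $u_n\to u$ for some $u\in V(u)$.*

*By Lemma* 3.4, *step sizes as in* (b) *exist exactly when* (2.5) *holds.*

*Proof.* (a) $\Rightarrow$ (b). Put $\theta=\Theta(t_1,t_2)$, and write $f_n,\bar f_n,\hat f_n$ for $f(p_n),f(\bar p_n),f(\hat p_n)$. In this proof $\Delta$ denotes the forward difference in $n$.

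We first show that the run is bounded. Let $C$ be the maximum of $\|f\|$ over the compact set of selections at $0$. Every selection $p$ at a point $x$ is followed by a selection at $0$, so $\|f(p)\|\le C+\theta\|x\|$. By induction, all the points in (3.4) lie in the ball about $0$ of radius $\max\{\|u_0\|,C/(1-\theta)\}$. Let $B$ be its diameter.

Put $\varepsilon_n=|\Delta b_n|+b_n|\Delta c_n|$. Since $b_n\Delta c_n=\Delta(b_nc_n)-c_{n+1}\Delta b_n$, condition (3.11) gives $\sum\varepsilon_n<\infty$. From (3.4),

$$\begin{aligned}\Delta x_n&=(1-c_n)\Delta u_n+c_n\Delta f_n+(\Delta c_n)(f_{n+1}-u_{n+1}),\\\Delta v_n&=(1-b_n)\Delta u_n+b_n\Delta\bar f_n+(\Delta b_n)(\bar f_{n+1}-u_{n+1}).\end{aligned}$$

Lemma 3.3 gives $\|\Delta f_n\|\le\theta\|\Delta u_n\|$ and $\|\Delta\bar f_n\|\le\theta\|\Delta x_n\|$. Hence

$$\|\Delta x_n\|\le\|\Delta u_n\|+B|\Delta c_n|,\qquad\|\Delta v_n\|\le\|\Delta u_n\|+B\varepsilon_n.\tag{3.12}$$

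Let $R_n=\|\hat f_n-u_n\|$. Then $\|\Delta u_n\|=a_nR_n$ and $\|\hat f_n-u_{n+1}\|=(1-a_n)R_n$. By (3.6) and (3.12),

$$R_{n+1}\le(1-a_n)R_n+\theta\|\Delta v_n\|\le R_n-(1-\theta)a_nR_n+B\varepsilon_n.$$

Summation gives

$$\sum_n\|\Delta u_n\|=\sum_na_nR_n\le\frac{R_0+B\sum_n\varepsilon_n}{1-\theta}<\infty.$$

Thus $u_n\to u$ for some $u$, and $\sum\|\Delta v_n\|<\infty$ by (3.12). Also $\|v_n-u_n\|\le Bb_n\to0$, so $v_n\to u$.

By Lemma 3.5, $\hat f_n$ converges, and hence so does $R_n$. Its limit is zero, because $\sum a_n=\infty$ while $\sum a_nR_n<\infty$. Therefore $\hat f_n\to u$, and Lemma 3.5, applied to $\{\hat p_n\}$, proves (b).

(b) $\Rightarrow$ (c). This is immediate, since $\Theta(1,1)=\zeta<1$ in Example 3.1.

(c) $\Rightarrow$ (a). Let $(\epsilon_1,\epsilon_2)$ be $(0,1)$ or $(1,0)$, and let $\eta_n\in[-1,1]$. Starting from $u_0=0$, choose the elements of $V(u_n)$, $V(x_n)$, $V(v_n)$ to be

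$$y_n=(\epsilon_1,0,0),\qquad\bar y_n=(\kappa x_n^1+\epsilon_2,\,0,\,\kappa x_n^1),\qquad\hat y_n=(0,\,\eta_n,\,\kappa v_n^1).$$

By induction,

$$u_n^1=0,\qquad x_n^1=\epsilon_1c_n,\qquad v_n^1=\epsilon_2b_n+\epsilon_1\kappa b_nc_n\in[0,1].$$

So the three points do belong to the stated sets, and $v_n^1$ does not depend on $\{\eta_n\}$.

Condition (3.3) holds trivially. Condition (3.2) holds for $\{y_n\}$, which is constant, and for $\{\bar y_n\}$, since $\|\Delta\bar y_n\|=\zeta|\Delta x_n^1|$. For $\{\hat y_n\}$ it reads $|\Delta\eta_n|^2+\kappa^2|\Delta v_n^1|^2\le2\kappa^2|\Delta v_n^1|^2$. We therefore have a run of Algorithm 3.1 whenever

$$|\Delta\eta_n|\le\kappa|\Delta v_n^1|\qquad\text{for all }n.\tag{3.13}$$

Along this run,

$$u_{n+1}^2=(1-a_n)u_n^2+a_n\eta_n,\qquad u_{n+1}^3=(1-a_n)u_n^3+a_n\kappa v_n^1.\tag{3.14}$$

Suppose that one of the two series in (3.11) diverges. Then one of the two choices of $(\epsilon_1,\epsilon_2)$ gives $\sum|\Delta v_n^1|=\infty$. By (3.13), starting at any time, we can move $\eta_n$ to $1$ or to $-1$ in finitely many steps.

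Move $\eta_n$ to $1$ and keep it there until $u_n^2>1/2$. This happens eventually, by (3.14) and $\sum a_n=\infty$. Then move $\eta_n$ to $-1$ and keep it there until $u_n^2<-1/2$. Repeating these two stages produces a divergent run, contrary to (c).

Thus both series converge, and $b_n$ has a limit $b$. Take $(\epsilon_1,\epsilon_2)=(0,1)$ and $\eta_n=0$. By (3.14), $u_n\to(0,0,\kappa b)$. Since solutions satisfy $u^3=\kappa u^1$, statement (c) forces $b=0$. ∎

*Remark* 3.1. Condition (3.11) holds if $b_n$ decreases to $0$ and $c_n$ is monotone. It fails for $b_n=(2+(-1)^n)/(n+4)$, although $b_n\to0$.

It also fails for every constant $b_n=b>0$. In that case the last run in the proof has constant $y_n,\bar y_n,\hat y_n$, so always taking the point nearest to the previous selection does not help.

Hence [9, Theorem 3.1] is not valid as stated. The gap is in its estimate (3.28), which uses $\|y_n-y\|\le M(V(u_n),V(u))$ for a prescribed solution $(u,w,y)$. The selection rule does not provide this inequality. The obstruction is due to multivaluedness: if $f(p)$ depends only on $u$, the usual contraction argument works for all parameters with $\sum a_n=\infty$.

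Linking the selections makes constant parameters admissible.

THEOREM 3.2. *Let Assumptions* 2.1 *and* 2.2 *hold, and let $\theta=\Theta(t_1,t_2)<1$. Suppose that $0\le c_n\le b_n\le a_n\le1$ and $\sum a_n=\infty$. Then, in every run of Algorithm* 3.2, *the sequence $p_0,\bar p_0,\hat p_0,p_1,\dots$ converges to a solution $(u,w,y)$, and*

$$\|u_n-u\|\le\frac{\|f(p_0)-u_0\|}{1-\theta}\prod_{j=0}^{n-1}\Big[1-(1-\theta)a_j\big(1+\theta b_j+\theta^2b_jc_j\big)\Big].\tag{3.15}$$

*Proof.* We use the notation $f_n,\bar f_n,\hat f_n$ of the preceding proof, but now put $R_n=\|f_n-u_n\|$. Fix $n$ and define

$$S_1=c_nR_n,\qquad S_2=b_n(R_n+\theta S_1),\qquad S_3=a_n(R_n+\theta S_2).$$

We have $\|x_n-u_n\|=S_1$. By Lemma 3.3, $\|\bar f_n-f_n\|\le\theta S_1$, and so $\|\bar f_n-u_n\|\le R_n+\theta S_1$. Since $b_n\ge c_n$,

$$\|v_n-x_n\|=\|(b_n-c_n)(f_n-u_n)+b_n(\bar f_n-f_n)\|\le S_2-S_1.$$

Hence $\|\hat f_n-\bar f_n\|\le\theta(S_2-S_1)$ and $\|\hat f_n-u_n\|\le R_n+\theta S_2$. Since $a_n\ge b_n$,

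$$\|u_{n+1}-v_n\|=\|(a_n-b_n)(\bar f_n-u_n)+a_n(\hat f_n-\bar f_n)\|\le S_3-S_2.$$

It follows that

$$\begin{aligned}R_{n+1}&\le\|f_{n+1}-\hat f_n\|+(1-a_n)\|\hat f_n-u_n\|\\&\le\theta(S_3-S_2)+(1-a_n)(R_n+\theta S_2)\\&=R_n-(1-\theta)S_3.\end{aligned}\tag{3.16}$$

Now $S_3=a_n(1+\theta b_n+\theta^2b_nc_n)R_n$. So $R_n$ is at most $R_0$ times the product in (3.15), and $R_n\to0$.

The polygonal path $u_n,x_n,v_n,u_{n+1}$ has length at most $S_3$. By (3.16), this is at most $(R_n-R_{n+1})/(1-\theta)$. The whole path from $u_n$ onward therefore has length at most $R_n/(1-\theta)$. This gives a limit $u$ and the bound (3.15). Since $f_n\to u$, Lemma 3.5 completes the proof. ∎

For $a_n=b_n=c_n=1$, each factor in (3.15) equals $\theta^3$.

It remains to show that the region (2.5) cannot be enlarged. The construction extends Wachsmuth's example of a moving line [17, Theorem 3.6].

THEOREM 3.3. *Fix constants as in Assumptions* 2.1 *and* 2.2. *Every problem* (2.1) *with these constants has a solution if and only if* (2.5) *holds. If* (2.5) *fails, there is an unsolvable problem in $\mathbb R^2$ in which $g,N,T,V$ are single-valued and affine.*

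*Proof.* If (2.5) holds, take the step sizes (3.9) and apply Theorem 3.2.

Suppose that (2.5) fails. By Lemma 3.4, there is $\xi$ with $\omega_1+\omega_2\ge\pi/2$. We omit this argument from the notation. Identify $\mathbb R^2$ with $\mathbb C$, and put

$$\psi=\omega_1,\qquad\gamma=\min\{\gamma_2,\pi/2-\psi\},\qquad G=\delta e^{\mathrm i\gamma_1},\qquad F=Le^{-\mathrm i\gamma}.$$

Then $\operatorname{Re}G=\sigma$ and $\operatorname{Re}F\ge\alpha$. Since $\pi/2-\psi-\gamma_2\le\phi_2$, we have

$$0\le\operatorname{Re}(Fe^{-\mathrm i\psi})=L\sin\big([\pi/2-\psi-\gamma_2]_+\big)\le L\sin\phi_2\le\ell_2.$$

Write $\operatorname{Re}(Fe^{-\mathrm i\psi})=h\ell_2$ with $h\in[0,1]$, and set

$$E=-h\ell e^{\mathrm i\psi},\qquad D=\big(h\nu\sqrt{1-\xi}-\mathrm i\delta\sin\phi_1\big)e^{\mathrm i\psi}.$$

Then $|E|\le\ell$. Also $|D|\le\nu$, because $\delta\sin\phi_1\le\nu\sqrt\xi$. Let $K=\mathbb Re^{\mathrm i\psi}$. Since $Ge^{-\mathrm i\psi}=\delta e^{-\mathrm i\phi_1}$, our choices give

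$$G-D\in K,\qquad F+E-\rho^{-1}D\in K^\perp.\tag{3.17}$$

For $g_0,n_0\in\mathbb C$, define

$$g(u)=Gu+g_0,\qquad T(u)=\{\mu u\},\qquad V(u)=\{\zeta u\},\qquad N(w,y)=\frac F\mu w+\frac E\zeta y+n_0,$$

omitting the term in $y$ if $\ell=0$. These maps satisfy Assumption 2.2. Let

$$A(x,u)=\begin{cases}K^\perp-\rho^{-1}Du,&x\in K+Du,\\\emptyset,&\text{otherwise.}\end{cases}$$

The operator $A(\cdot,u)$ is a shifted normal cone, so it is maximal monotone. Let $P_K$ be the projection onto $K$. If $\rho<\infty$, then $J_u^\rho z=Du+P_Kz$. If $\rho=\infty$, then $J^s_uz=P_Kz+(I-P_K)Du$ for every $s>0$. In both cases Assumption 2.1 holds.

Problem (2.1) now reads

$$(G-D)u+g_0\in K,\qquad(F+E-\rho^{-1}D)u+n_0\in K^\perp.$$

These are two real linear equations in two real unknowns. By (3.17), the homogeneous system has the nonzero solution $u=1$, so the system is singular. Its right sides can be prescribed freely through $g_0$ and $n_0$. For a suitable choice, there is no solution. ∎

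*Remark* 3.2. If $\rho=\infty$, condition (2.5) says that $\nu<\delta$, $\ell<L$, and

$$\arccos\frac\sigma\delta+\arccos\frac\alpha L+\arcsin\frac\nu\delta+\arcsin\frac\ell L<\frac\pi2.$$

For $g=I$ and $\ell=0$ this is the bound $\nu<\alpha/L$ of [8].

If $\rho<\infty$ and $\ell=0$, put $S=\delta^2+\rho^2L^2$. For $\chi>0$, the minimum over $\phi$ of the right side in (2.5) is $\frac12\big(S-|\delta^2+\rho^2L^2e^{2\mathrm i\chi}|\big)$. The condition therefore becomes $\chi>0$ and

$$\nu<\tfrac12\Big(\sqrt{S+2\rho\delta L\sin\chi}-\sqrt{S-2\rho\delta L\sin\chi}\Big).$$

*Remark* 3.3. Conditions (3.17)–(3.20) of [9] imply

$$\nu+2r_1(1)+r_2(\rho)+\rho\ell<1.$$

For the same step sizes, (3.5) gives

$$\Theta(1,\rho)=\nu+\sqrt{r_1(1)^2+\big(r_2(\rho)+\rho\ell\big)^2},$$

which is no larger. So Theorems 3.1 and 3.2 apply to all the data admitted in [9].

The conditions of [9] force $\sigma/\delta>\sqrt3/2$ and $\rho<2\alpha/L^2$, whereas (2.5) imposes neither restriction. For $g=I$ and $\ell=0$, they require $\nu<1-\sqrt{1-\alpha^2/L^2}$, a bound of order $(\alpha/L)^2$. The exact bound is of order $\alpha/L$ as soon as $\rho\ge1/L$.

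For finite $\rho$, each solution found above also solves the resolvent equation $N(w,y)+\rho^{-1}(I-J^\rho_u)z=0$ of [9], with $z=g(u)-\rho N(w,y)$.

*Remark* 3.4. The necessity statements in Theorems 3.1 and 3.3 concern guarantees over the whole class of problems; an individual problem may behave better. The ordering in Theorem 3.2 is shown only to be sufficient. Our positive results concern the explicit scheme (3.4). For the implicit Algorithm 3.4 of [9], we have shown only that (3.11) is necessary.
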